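\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\inj}{\stackrel{\vee}{\otimes}}

\begin{document}

\title{The Bri\"et--Vidick estimate without nets or logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g,g'$ be independent $N\times N\times N$ arrays of independent standard
Gaussian variables, real or complex. We give a short proof that the expected
injective norm of their Kronecker product is of order $N$. Bri\"et and Vidick
obtained an estimate of this kind up to a power of $\log N$. Pisier lowered the
power to $3/2$ and asked whether the logarithm could be removed, so our bound
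answers his question. The proof rests on the singular value decomposition, the
Cauchy--Schwarz inequality and a count of monomials. It follows that the largest
ratio of the minimal to the injective norm on
$\ell_1^n\otimes\ell_1^n\otimes\ell_1^n$, which measures the violation of
tripartite Bell inequalities, is at least $cn^{1/4}$. For each fixed $d\ge3$, we
also find that the map which regards an element of the $d$-fold injective tensor
power of $\ell_2^{N^2}$ as an operator on $\ell_2^{N^d}$ has norm of order
$N^{d-1}$.
\end{abstract}

\section{The trilinear estimate and Bell inequalities}

Our aim is a simple proof of Theorem 1.1 in Pisier's report \cite{P}, which
refines the main estimate of J.~Bri\"et and T.~Vidick \cite{BV}. The bounds in
\cite{P} carry a factor $(\log N)^{3/2}$. It does not arise in our argument, and
this settles the first problem listed in \cite[\S3]{P}.

Scalars are complex throughout (restricting to real scalars can only decrease an
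injective norm). We write $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt
norm, and $w\cdot v=\sum w_jv_j$ for the bilinear pairing. An array $h=(h_{ikl})$
is identified with the trilinear form $h(x,y,z)=h\cdot(x\otimes y\otimes z)$. Its
injective norm $\|h\|_\vee$ is the supremum of $|h(x,y,z)|$ over Euclidean unit
vectors. The Kronecker product of two $N\times N\times N$ arrays is
$$g\boxtimes h=\sum g_{ikl}\,h_{i'k'l'}\ e_{ii'}\otimes e_{kk'}\otimes e_{ll'}
\ \in\ \ell_2^{N^2}\otimes\ell_2^{N^2}\otimes\ell_2^{N^2},$$
so it is a trilinear form on $N\times N$ matrices. A real standard Gaussian
vector has i.i.d.\ $N(0,1)$ coordinates. A complex one is
$2^{-1/2}(\gamma+\sqrt{-1}\,\gamma')$, where $\gamma,\gamma'$ are independent
real ones.

\begin{thm}\label{main}
Let $g,g'$ be independent standard Gaussian $N\times N\times N$ arrays, both real
or both complex, and let $\cT=g\boxtimes g'$. There is an absolute constant $C$
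such that, for all $N\ge1$ and $s\ge0$,
\begin{equation}\label{tail}
\P\{\|\cT\|_\vee>C(N+s)\}\le e^{-s},\qquad\text{and hence}\qquad
\E\|\cT\|_\vee\le 2CN.
\end{equation}
Let $Y_i=N^{-1/2}(g_{ikl})_{k,l}$ and $Y'_i=N^{-1/2}(g'_{ikl})_{k,l}$. With
probability at least $1-e^{-N}$, every scalar matrix $a$ satisfies
\begin{equation}\label{mat}
\Big\|\sum_{i,i'=1}^N a_{ii'}\,Y_i\otimes Y'_{i'}\Big\|\le 2C\|a\|_2 .
\end{equation}
With probability at least $1-2e^{-N}$, every scalar matrix $a$ satisfies
\begin{equation}\label{mat2}
\Big\|\sum_{i,i'=1}^N a_{ii'}
\big(Y_i\otimes Y_{i'}-\E(Y_i\otimes Y_{i'})\big)\Big\|\le 6C\|a\|_2 .
\end{equation}
In the complex case the expectations in \eqref{mat2} are zero.
\end{thm}

The proofs in \cite{BV,P} reduce the three matrix variables to normalized
projections, at a logarithmic cost. They then apply Lata{\l}a's bound for
Gaussian chaos on nets of projections. In \cite{P} one further argument treats
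the case where one rank exceeds the product of the other two, and another absorbs
the error due to the nets. None of these steps is needed here. We freeze $g'$, so
that the problem is linear in $g$, and our only probabilistic tool is
\eqref{poly} below.

\begin{rem}
The order $N$ in \eqref{tail} is optimal. A standard Gaussian vector $\gamma$ of
dimension $n$, real or complex, satisfies
\begin{equation}\label{low}
\E\|\gamma\|_2\ge n^{-1/2}\sum\E|\gamma_j|\ge(2n/\pi)^{1/2}.
\end{equation}
Since $\|\cT\|_\vee\ge\|(g_{i11})_i\|_2\,\|(g'_{i11})_i\|_2$, we get
$\E\|\cT\|_\vee\ge 2N/\pi$.
\end{rem}

\begin{rem}
In \cite{P} the matrix inequality is written with a single sequence $(Y_i)$ and
no centering. For complex entries this is covered by \eqref{mat2}. For real
entries it has to be read as \eqref{mat} or \eqref{mat2}. Indeed, testing on the
unit vector $N^{-1/2}\sum e_k\otimes e_k$ gives
$\|\sum Y_i\otimes Y_i\|\ge N^{-1}\sum\|Y_i\|_2^2$. This is of order $N$, whereas
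here $\|a\|_2=N^{1/2}$.
\end{rem}

\begin{rem}\label{rempoly}
Let $F:\CC^m\to\CC^n$ be a map whose coordinates are homogeneous polynomials of
degree $q\ge1$. Define a seminorm on $\CC^n$ by
$$W_F(w)=\sup\{|w\cdot v|\ :\ v\in F(\CC^m),\ \|v\|_2\le1\}.$$
The range of $F$ is a cone, so $|w\cdot v|\le W_F(w)\|v\|_2$ for every $v$ in it.
\emph{If $\gamma$ is a real or complex standard Gaussian vector of dimension $n$,
then for all $s\ge0$}
\begin{equation}\label{poly}
\P\{W_F(\gamma)^2>2^{q+1}(m+s)\}\le(2/e)^m e^{-s}.
\end{equation}

To prove this, suppose first that $\gamma$ is complex. Let $D_j$ be the number of
monomials of degree $j$ in $m$ variables. For an integer $p\ge1$, let $V_p$ be
the linear span of $\{F(x)^{\otimes p}:x\in\CC^m\}$. Expanding
$F(x)^{\otimes p}=\sum_{|\alpha|=qp}x^\alpha c_\alpha$ with fixed tensors
$c_\alpha$, we see that $\dim V_p\le D_{qp}$. By Wick's formula,
$$\E\,(\gamma\cdot v)^p\,\overline{(\gamma\cdot w)^p}=p!\,\langle v,w\rangle^p
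=p!\,\langle v^{\otimes p},w^{\otimes p}\rangle .$$
Taking linear combinations, $\E|\gamma^{\otimes p}\cdot\xi|^2=p!\,\|\xi\|_2^2$
for every $\xi\in V_p$. Let $(\xi_j)$ be an orthonormal basis of $V_p$. If
$v\in F(\CC^m)$ and $\|v\|_2\le1$, then $v^{\otimes p}$ lies in the unit ball of
$V_p$, so
$$|\gamma\cdot v|^{2p}=|\gamma^{\otimes p}\cdot v^{\otimes p}|^2
\le\sum\nolimits_j|\gamma^{\otimes p}\cdot\xi_j|^2 .$$
The right side does not depend on $v$. Hence
$\E W_F(\gamma)^{2p}\le p!\,D_{qp}$, and
$$\E\exp\big(2^{-q}W_F(\gamma)^2\big)\le\sum_{p\ge0}2^{-qp}D_{qp}
\le\sum_{\alpha\in\mathbb Z_{\ge0}^m}2^{-|\alpha|}=2^m .$$
If $\gamma$ is real, then $2^{-1/2}\gamma$ is the conditional expectation of a
complex standard Gaussian vector given its real part. By Jensen's inequality we
therefore have $\E\exp(2^{-q-1}W_F(\gamma)^2)\le2^m$ in both cases, and Markov's
inequality gives \eqref{poly}.

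Bounding a supremum by the dimension of a space of tensor powers is a known
device. See Barvinok \cite{B} and, for injective norms of random tensors, Harrow
\cite[\S3]{H} and Dartois and McKenna \cite{DM}. Gaussian widths of polynomial
images are estimated through covering numbers by Zhang and Kileel \cite{ZK}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an $N\times N\times N$ array $h$. In this proof $r$ runs over the powers of
two $1,2,4,\dots$ that are at most $N$. The sets
$$B_r=\{(i,k,l)\in\{1,\dots,N\}^3\ :\ r\le\max(i,k,l)<2r\}$$
partition $\{1,\dots,N\}^3$. Put
$$F_r=\sum_{(i,k,l)\in B_r}h(x'_i,y'_k,z'_l)\ x_i\otimes y_k\otimes z_l ,$$
regarded as a function of arbitrary vectors
$x_j,y_j,z_j,x'_j,y'_j,z'_j\in\CC^N$, $1\le j\le 2r$ (not all of which occur).
This is a homogeneous polynomial map of degree $6$ in $12rN$ variables. Apart
from $r$, it depends only on $h$.

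\medskip
\noindent{\bf Claim:} For every $N\times N\times N$ array $w$,
$$\|w\boxtimes h\|_\vee\le\sqrt{18}\ \|h\|_\vee\ \max_r\ r^{-1/2}\,W_{F_r}(w).$$

Let $R,S,T$ be $N\times N$ matrices of Hilbert--Schmidt norm at most $1$. Write
their singular value decompositions as
$$R=\sum\rho_i\,x_i\otimes x'_i,\qquad S=\sum\sigma_k\,y_k\otimes y'_k,\qquad
T=\sum\tau_l\,z_l\otimes z'_l,$$
with six orthonormal bases of $\CC^N$ and non-increasing singular values. Set
$b_{ikl}=h(x'_i,y'_k,z'_l)$. By the definition of the Kronecker product,
\begin{equation}\label{split}
(w\boxtimes h)(R,S,T)=\sum_r w\cdot v_r,\qquad\text{where}\quad
v_r=\sum_{B_r}\rho_i\sigma_k\tau_l\,b_{ikl}\ x_i\otimes y_k\otimes z_l .
\end{equation}
Absorbing the singular values into $x_i,y_k,z_l$ shows that $v_r$ is in the range
of $F_r$. Thus $|w\cdot v_r|\le W_{F_r}(w)\|v_r\|_2$, and it suffices to prove
\begin{equation}\label{sum}
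\sum_r r^{1/2}\|v_r\|_2\le\sqrt{18}\,\|h\|_\vee .
\end{equation}

Let $\lambda_j=\rho_j^2+\sigma_j^2+\tau_j^2$. On $B_r$ one of the three indices
is at least $r$, so one of $\rho_i^2,\sigma_k^2,\tau_l^2$ is at most $\lambda_r$.
The terms of $v_r$ in \eqref{split} are orthogonal, whence
$$\|v_r\|_2^2\le\lambda_r\mu_r,\qquad\text{where}\quad
\mu_r=\sum_{B_r}
(\sigma_k^2\tau_l^2+\rho_i^2\tau_l^2+\rho_i^2\sigma_k^2)\,|b_{ikl}|^2 .$$
For fixed $k,l$, the sum $\sum_i|b_{ikl}|^2$ is the squared norm of the linear
form $h(\cdot,y'_k,z'_l)$, so it is at most $\|h\|_\vee^2$. The same holds for
the sums over $k$ alone and over $l$ alone. Since the $B_r$ are disjoint,
$$\sum_r\mu_r\le3\|h\|_\vee^2 .$$
Also $(\lambda_j)$ is non-increasing, so
$r\lambda_r\le2\sum_{r/2<j\le r}\lambda_j$, and
$$\sum_r r\lambda_r\le2\sum_{j=1}^N\lambda_j\le6 .$$
By Cauchy--Schwarz,
$\sum_r(r\lambda_r)^{1/2}\mu_r^{1/2}\le\sqrt{18}\,\|h\|_\vee$. This proves
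\eqref{sum} and the claim.

\medskip
Now take $h=g'$ and $w=g$. We have $\|g'\|_\vee=W_F(g')$ for
$F(x,y,z)=x\otimes y\otimes z$, which has degree $3$ in $3N$ variables. Apply
\eqref{poly} to this map and, conditionally on $g'$, to each $F_r$. We obtain
$$\|g'\|_\vee^2\le2^4\cdot3\,(N+s)\qquad\text{and}\qquad
W_{F_r}(g)^2\le2^7\cdot12\,r\,(N+s)\quad\text{for all }r,$$
outside an event of probability at most
$$\Big((2/e)^3+\sum_{j\ge1}(2/e)^{12j}\Big)e^{-s}\le e^{-s}.$$
The claim then gives \eqref{tail}, with $C=1152$.

It remains to translate this into matrices. Viewing $S,T$ as vectors of
$\ell_2^N\otimes\ell_2^N$, we have
\begin{equation}\label{dict}
\cT(a,S,T)=N\ S\cdot\Big(\sum a_{ii'}\,Y_i\otimes Y'_{i'}\Big)T ,
\end{equation}
so \eqref{mat} is \eqref{tail} with $s=N$. For \eqref{mat2} we use the classical
decoupling by rotation, which also appears in \cite{P}. Let
$g_\pm=2^{-1/2}(g\pm g')$. The tensor $\cT_0=g\boxtimes g-\E(g\boxtimes g)$ is
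the conditional expectation, given $g$, of
$$g\boxtimes g-g'\boxtimes g'=g_+\boxtimes g_-+g_-\boxtimes g_+ .$$
Each term on the right is distributed as $\cT$. By convexity and \eqref{tail},
$$\E\exp\frac{\|\cT_0\|_\vee}{4C}\le\E\exp\frac{\|\cT\|_\vee}{2C}\le2e^{N/2}.$$
Therefore $\P\{\|\cT_0\|_\vee>6CN\}\le2e^{-N}$, and the analogue of \eqref{dict}
for $\cT_0$ yields \eqref{mat2}.
\end{proof}

We turn to Bell inequalities. P\'erez-Garc\'{\i}a, Wolf, Palazuelos, Villanueva
and Junge \cite{PWPVJ} discovered that tripartite violations are unbounded (see
\cite{Pal} for a survey). The next statement is proved in \cite{P} with an extra
factor $(\log n)^{-3/2}$. Its deduction from Theorem \ref{main} is due to Bri\"et
and Vidick, and we follow the version in \cite{P}.

\begin{thm}\label{bell}
For $t=(t_{ijk})\in\ell_1^n\otimes\ell_1^n\otimes\ell_1^n$, let
$$\|t\|_{\min}=\sup\Big\|\sum t_{ijk}\,u_i\otimes v_j\otimes w_k\Big\|,\qquad
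\|t\|_{\vee,1}=\sup\Big|\sum t_{ijk}\,x_iy_jz_k\Big| .$$
The first supremum is over unitaries $u_i,v_j,w_k$ on an arbitrary Hilbert space,
and the second is over scalars of modulus one. Let $C_3(n)$ be the least constant
such that $\|t\|_{\min}\le C_3(n)\|t\|_{\vee,1}$ for all $t$. Then
$$C_3(n)\ge c\,n^{1/4},$$
where $c>0$ is an absolute constant.
\end{thm}

\begin{proof}
Let $U$ be the cyclic shift on $\CC^N$, and let $V$ be the diagonal matrix with
entries $\exp(2\pi\sqrt{-1}\,j/N)$, $1\le j\le N$. List the unitaries $U^pV^q$,
$0\le p,q<N$, as $u_1,\dots,u_{N^2}$. They form an orthogonal basis of the
$N\times N$ matrices, with $\|u_i\|_2^2=N$. Put
$t_{ijk}=\cT(\bar u_i,\bar u_j,\bar u_k)$.

If all $|x_i|=1$, then $\|\sum x_i\bar u_i\|_2=N^{3/2}$. Hence
$\|t\|_{\vee,1}\le N^{9/2}\|\cT\|_\vee$. On the other hand, $t_{ijk}$ is the
Hilbert--Schmidt inner product of the rank one $N^3\times N^3$ matrix
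$A=g\,(g')^{\mathsf T}$ with $u_i\otimes u_j\otimes u_k$. So
$\sum t_{ijk}\,u_i\otimes u_j\otimes u_k=N^3A$, and
$$N^3\|g\|_2\|g'\|_2\le\|t\|_{\min}\le C_3(N^2)\,N^{9/2}\,\|\cT\|_\vee .$$
Taking expectations and using \eqref{tail} and \eqref{low}, we find
$C_3(N^2)\ge N^{1/2}/(\pi C)$. Since $C_3$ is non-decreasing, the choice
$N=\lfloor n^{1/2}\rfloor$ finishes the proof.
\end{proof}

\begin{rem}\label{remd}
Let now $g,g'$ be independent standard Gaussian arrays with $d\ge3$ indices, each
running from $1$ to $N$. The proof of Theorem \ref{main} changes only in its
constants. Define $B_r$ by the largest of the $d$ indices. Then $F_r$ has degree
$2d$ in $4drN$ variables, and the map that computes $\|g'\|_\vee$ has degree $d$
in $dN$ variables. The number $\lambda_j$ becomes a sum of $d$ squared singular
values. The weight in $\mu_r$ becomes the sum of the $d$ products in which one
squared singular value is omitted. Thus $\sum r\lambda_r\le2d$ and
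$\sum\mu_r\le d\|h\|_\vee^2$, and the claim holds with $\sqrt2\,d$ in place of
$\sqrt{18}$. We get \eqref{tail} with the constant $K_d=d^2\,2^{(3d+5)/2}$. In
particular,
\begin{equation}\label{dlin}
\E\|g\boxtimes g'\|_\vee\le2K_dN .
\end{equation}
Let $C_d(n)$ be the analogue of $C_3(n)$ for $d$ factors. The proof of Theorem
\ref{bell} gives
$N^d\|g\|_2\|g'\|_2\le C_d(N^2)N^{3d/2}\|g\boxtimes g'\|_\vee$, and so
$$C_d(N^2)\ge(\pi K_d)^{-1}N^{d/2-1}.$$
\end{rem}

\section{A sharp inequality}

Fix $d\ge3$, and consider the map on $d$-fold tensors
$$J:\ \ell_2^{N^2}\inj\cdots\inj\ell_2^{N^2}\ \longrightarrow\
\ell_2^{N^d}\inj\ell_2^{N^d}$$
that sends $e_{i_1i'_1}\otimes\cdots\otimes e_{i_di'_d}$ to
$e_{(i_1,\dots,i_d)}\otimes e_{(i'_1,\dots,i'_d)}$. Its target is the space of
$N^d\times N^d$ matrices with the operator norm. In \cite[\S2]{P} the norm of $J$
is determined up to a factor of order $(\log N)^{d/2}$. The same reasoning, with
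\eqref{dlin} as input, now gives
\begin{equation}\label{J}
(\pi K_d)^{-1}N^{d-1}\le\|J\|\le N^{d-1}.
\end{equation}

For the upper bound, fix the first $d-1$ indices of a tensor $X$ in the domain.
There are $N^{2(d-1)}$ ways to do so, and each leaves a vector of Euclidean norm
at most $\|X\|_\vee$. Hence $\|JX\|\le\|X\|_2\le N^{d-1}\|X\|_\vee$.

For the lower bound, take $g,g'$ as in Remark \ref{remd}. The matrix
$J(g\boxtimes g')$ has rank one and norm $\|g\|_2\|g'\|_2$. By \eqref{low} and
\eqref{dlin},
$$(2/\pi)N^d\le\E\|J(g\boxtimes g')\|\le2K_dN\,\|J\| ,$$
which proves \eqref{J}.

\begin{rem}
The other two problems of \cite[\S3]{P} are not addressed here. One is to close
the gap between Theorem \ref{bell} and the upper bound $C_3(n)=O(n^{1/2})$ of
\cite{BV,P}. The other is to produce large violations by an explicit
deterministic construction.
\end{rem}

\end{document}
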